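# Network Correlated Data Gathering With Explicit Communication: The Exact Approximation Threshold on General Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract—**We study the gathering of correlated data along a spanning tree of an arbitrary undirected weighted graph. Each leaf sends $R$ bits to the sink, each relay needs only $r$ bits for its own data, and a bit costs the weight of the path it travels. Cristescu, Beferull-Lozano, Vetterli, and Wattenhofer proved that finding the cheapest tree is NP-hard. We determine how well it can be approximated. For all fixed rational rates $R>r>0$, it is NP-hard to achieve any constant ratio below $(R+r)/(2r)$, and one shortest path computation followed by one weighted matching achieves this ratio. More generally, if the data volumes of the sources differ by at most a fixed factor $\omega$, the threshold is $(\omega R+r)/((\omega+1)r)$. For the dual broadcast problem, where $r>R>0$, we show that the ratio $r/R$ of the shortest path tree is the best possible constant unless $\mathrm P=\mathrm{NP}$.

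**Index Terms—**Approximation algorithms, conditional coding, correlated data gathering, hardness of approximation, matching, routing tree, sensor networks.

## I. INTRODUCTION

### A. Correlated Data Gathering

Suppose that the nodes of a network observe correlated data and report them to a sink along a tree. A node that forwards the measurements of other nodes can use them as side information, and so can describe its own measurement with fewer bits. A leaf has no such help. The choice of tree therefore determines both how far each message travels and how long it is.

Cristescu, Beferull-Lozano, Vetterli, and Wattenhofer [6] captured this interaction in a model with two rates: $R$ bits for a leaf and $r<R$ bits for a relay. The correlation coefficient of the model is $\rho=1-r/R$. Weak correlation favors the shortest path tree (SPT), while strong correlation favors trees with few leaves, which resemble traveling salesman paths. The main theorem of [6] states that finding the best tree is NP-hard.

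That theorem leaves open how much an efficient algorithm must lose. The SPT is always within a factor $R/r$ of the optimum, and NP-hardness alone does not exclude factors arbitrarily close to 1. We show that on general graphs the best achievable factor lies exactly halfway between 1 and $R/r$, unless $\mathrm P=\mathrm{NP}$.

### B. Related Work

In [6], NP-hardness is proved by a reduction from set cover, using a gadget built around a triangle. The same paper proves NP-hardness of the broadcast problem and proposes several heuristics. One of them, leaves deletion, starts from the SPT and attaches leaves to other leaves. Our reduction also uses triangles, and our algorithm also reattaches nodes of the SPT.

Theorem 2 of [6] states a ratio of $2(1+\sqrt2)$ for an algorithm based on shallow light trees. The cost bounded in its proof is that of a different protocol, in which parents pass raw data to their children. This cost is $R$ times the weight of the tree plus $r$ times the sum of the distances to the sink, which is also known as the cable-trench objective. For that objective, the ratio was lowered to $1+1/\sqrt2$ in [10] and to $1.698$ in [15], and there is no polynomial time approximation scheme unless $\mathrm P=\mathrm{NP}$ [2]. These guarantees do not apply to the gathering tree problem, where every leaf pays for its entire path (see Corollary 1).

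In [5], the sources use Slepian–Wolf coding. In [14], more general routing and coding operations are allowed, and in [12] the tree that governs compression is chosen separately from the routes. In our problem, as in Theorem 1 of [6], one tree serves both purposes.

If the sink has a single link and all other links have weight zero, the problem is essentially that of maximizing the number of internal nodes of a spanning tree. That problem is APX-hard [13]. In [3], a matching gives a $1/2$-approximation for its node-weighted version, and we borrow the idea of securing one internal node in each matched pair. The new issue for us is that the distances to the sink must be controlled as well. In [17], the factor $1/2$ is raised to $7/10$. This special case can therefore be approximated within $1+0.3(R-r)/r+o(1)$, so it cannot yield our lower bound.

Our reduction draws on three further sources. It starts from a gap for hypergraph vertex cover of the kind proved in [7]. From the hardness proofs for priority Steiner tree and cost-distance in [4] it takes two ideas: imposing covering constraints at successively finer scales, and enforcing priorities through geometrically separated lengths and demands. It also composes a gadget recursively with itself, a standard technique used for example in [11]. To obtain an exact threshold we need more than a large gap in cost. We must distinguish networks in which *almost none* of a designated set of links is needed from networks in which *almost all* of it is, and these links must account for almost all the nodes. This is the content of Lemma 3.

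### C. Main Contributions

For every fixed rational $\rho\in(0,1)$, we prove that the approximation threshold of the gathering tree problem on general undirected graphs is

$$\frac{R+r}{2r}=1+\frac{\rho}{2(1-\rho)}.$$

Every smaller constant is NP-hard to achieve (Theorem 1), and a deterministic polynomial time algorithm achieves the threshold itself (Theorem 2). We know of no earlier guarantee below $R/r$ for this problem, and of no earlier hardness of approximation beyond what the internal node problem implies.

Both theorems are proved for sources with unequal data volumes as well. When the volumes are unrestricted, the ratio of the SPT is optimal unless $\mathrm P=\mathrm{NP}$ (Corollary 2). The same is true for broadcast with $r>R>0$, already with equal volumes (Proposition 1).

The hard instances are general weighted graphs, as in [6]. We make no hardness claim for complete graphs with metric or geometric weights.

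### D. Outline of the Paper

Section II fixes the model. Section III explains where the threshold comes from and states the hardness results. Section IV gives the algorithm and its analysis, and Section V concludes. The reductions are in Appendices A and B.

## II. PROBLEM FORMULATION

A network is a connected undirected graph $G$ whose nodes are a set $V$ of sources and a sink $S$. Each link $uv$ has a rational weight $w_{uv}\ge0$. Spanning trees are rooted at $S$. For a spanning tree $T$, let $d_T(v)$ be the weight of the path from $v$ to $S$ in $T$, and let $d(v)$ be the distance from $v$ to $S$ in $G$. A source is a *leaf* if it has no child and a *relay* otherwise. The set of leaves is $\Lambda(T)$.

Each source has a rational *volume* $\mu_v\in[1,\omega]$, where $\omega\ge1$. It sends $\mu_vR$ bits if it is a leaf and $\mu_vr$ bits if it is a relay. The gathering tree problem is the following.

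- **Given**: a network with its link weights and volumes.
- **Find**: a spanning tree $T$ that minimizes

$$c_T=r\sum_{v\in V}\mu_v\,d_T(v)+(R-r)\sum_{v\in\Lambda(T)}\mu_v\,d_T(v).\tag{1}$$

For $\omega=1$ this is problem (3) of [6], with the cost multiplied by $R$. We denote the minimum by $c_{opt}$. An $\alpha$-approximation is an algorithm that always returns a tree of cost at most $\alpha\,c_{opt}$.

The parameters $R$, $r$, and $\omega$ are fixed rational numbers. Except when discussing broadcast, we assume $R>r>0$ and put

$$\alpha_\omega=\frac{\omega R+r}{(\omega+1)r}=1+\frac{\omega}{\omega+1}\cdot\frac{R-r}{r}.$$

In particular, $\alpha_1=(R+r)/(2r)$. Every tree costs at least $r\sum_v\mu_vd(v)$, and an SPT costs at most $R\sum_v\mu_vd(v)$. This gives the ratio $R/r$ mentioned above.

## III. COMPLEXITY ANALYSIS

### A. Tradeoff Between Short Paths and Few Leaves

Let all volumes be 1. Take a path $x_0,\dots,x_L$ whose links have weight zero, and join $x_0$ to the sink by a link of weight 1. For $p=1,\dots,L$, add a node $y_p$ joined to $x_{p-1}$ and $x_p$ by links of small weight $\delta$. The result is a chain of triangles.

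A tree that contains all the links $x_{p-1}x_p$ must make every $y_p$ a leaf, so it costs at least $(R+r)L$. The zigzag path $x_0,y_1,x_1,\dots,y_L,x_L$ has one leaf and costs at most $(2Lr+R)(1+2L\delta)$. The ratio of these two quantities tends to $\alpha_1$ when $L\to\infty$ and $L\delta\to0$.

Now suppose that a very large number of other sources send their data along the chain. Each of them pays for every detour through a node $y_p$, and the zigzag becomes too expensive. Thus a chain with heavy traffic costs about $R+r$ per triangle, and a chain without it costs about $2r$.

We will construct networks that consist almost entirely of such chains. In these networks it is NP-hard to tell whether the heavy traffic can be confined to a small fraction of the triangles or must occupy nearly all of them.

### B. Hardness of Approximation

*Definition 1: Gathering tree gap problem with factor $\alpha\ge1$.*

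- *Instance*: A network and a rational number $M>0$ such that either $c_{opt}\le M$ or $c_{opt}>\alpha M$.
- *Question*: Is $c_{opt}\le M$?

An $\alpha$-approximation answers this question, since its output costs at most $\alpha M$ exactly in the first case.

**Theorem 1 (Hardness of Approximation):** Fix rational $R>r>0$ and $\omega\ge1$. For every constant $\alpha$ with $1\le\alpha<\alpha_\omega$, the gathering tree gap problem with factor $\alpha$ is NP-hard. This holds even if the link weights are positive integers of size $O(|V|)$.

*Proof:* See Appendix A.

Taking $\omega=1$ gives the result for the model of [6].

**Corollary 1:** Suppose $\mathrm P\ne\mathrm{NP}$, and let all volumes be 1. No polynomial time algorithm approximates (1) on general graphs within a constant smaller than $(R+r)/(2r)$. In particular, no constant ratio is valid for all $\rho\in(0,1)$, and the ratio $2(1+\sqrt2)$ is unattainable when $R/r>3+4\sqrt2$.

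Since $\alpha_\omega\to R/r$ as $\omega\to\infty$, we also obtain the following.

**Corollary 2:** Suppose $\mathrm P\ne\mathrm{NP}$. If no upper bound is placed on the volumes, the ratio $R/r$ of the SPT is the smallest constant achievable in polynomial time on general graphs.

### C. The Dual Problem: Broadcast of Correlated Data

In [6], broadcast is modeled by the cost (1) with unit volumes and $r>R$, so that relays are more expensive than leaves. The argument of Section II now shows that the SPT is an $(r/R)$-approximation. In contrast with gathering, this cannot be improved.

**Proposition 1:** Fix rational $r>R>0$, and let all volumes be 1. For every constant $\alpha$ with $1\le\alpha<r/R$, the gap problem with factor $\alpha$ is NP-hard, even if the link weights are positive integers of size $O(|V|)$.

*Proof:* See Appendix B.

## IV. A STRICT APPROXIMATION ALGORITHM

We first bound the optimal cost from below by the value of a matching problem. We then turn the matching into a tree.

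A *pairing* is a partition of $V$ into single nodes and ordered pairs $(u,v)$ of adjacent nodes. A single node $v$ has price $R\mu_vd(v)$. A pair $(u,v)$ has price

$$r(b_1+b_2)+(R-r)\max(b_1,b_2),\qquad b_1=\mu_ud(u),\quad b_2=\mu_v\bigl(d(u)+w_{uv}\bigr).\tag{2}$$

Equivalently, the price of the pair is the larger of $rb_1+Rb_2$ and $Rb_1+rb_2$. Let $P$ be the least total price of a pairing.

A pairing of price $P$ can be found in polynomial time. Give each link between two sources a gain equal to the sum of their single prices minus the smaller of their two pair prices, and compute a matching of maximum total gain [8].

**Lemma 1 (Lower Bound):** $c_{opt}\ge P/\alpha_\omega$.

*Proof:* In an optimal tree $T^*$, let each relay select one of its children. The selected links partition $V$ into paths that run away from the sink and end at leaves. Consider one such path $v_1,\dots,v_j$. Write

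$$\mu_i=\mu_{v_i},\qquad \lambda_i=d_{T^*}(v_i),\qquad X=\sum_{i=1}^j\mu_i\lambda_i,\qquad \beta=\frac{\omega}{\omega+1}.$$

Then $\lambda_1\le\dots\le\lambda_j$, and the path contributes $rX+(R-r)\mu_j\lambda_j$ to $c_{opt}$.

Form the pairs $(v_1,v_2),(v_3,v_4),\dots$, leaving $v_j$ single if $j$ is odd. Since $d(v_i)\le\lambda_i$, the pair $(v_i,v_{i+1})$ has $b_1\le\mu_i\lambda_i$ and $b_2\le\mu_{i+1}\lambda_{i+1}$. Because the volumes lie in $[1,\omega]$, we have $\max(\mu_i,\mu_{i+1})\le\beta(\mu_i+\mu_{i+1})$ and $(1-\beta)\mu_{i+1}\le\beta$. Hence

$$\begin{aligned}
\max(b_1,b_2)&\le\max(\mu_i,\mu_{i+1})\,\lambda_i+\mu_{i+1}(\lambda_{i+1}-\lambda_i)\\
&\le\beta(\mu_i\lambda_i+\mu_{i+1}\lambda_{i+1})+(1-\beta)\mu_{i+1}(\lambda_{i+1}-\lambda_i)\\
&\le\beta(\mu_i\lambda_i+\mu_{i+1}\lambda_{i+1})+\beta(\lambda_{i+1}-\lambda_i).
\end{aligned}$$

Summed over the pairs, the differences $\lambda_{i+1}-\lambda_i$ total at most $\lambda_j\le\mu_j\lambda_j$. If $v_j$ is single, its price is at most

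$$r\mu_j\lambda_j+(R-r)\bigl(\beta\mu_j\lambda_j+(1-\beta)\mu_j\lambda_j\bigr).$$

Whatever the parity of $j$, the total price on the path is therefore at most

$$rX+(R-r)(\beta X+\mu_j\lambda_j).$$

This exceeds the contribution of the path to $c_{opt}$ by $\beta(R-r)X$. The values $X$ of all the paths sum to at most $c_{opt}/r$, so $P\le(1+\beta(R-r)/r)\,c_{opt}=\alpha_\omega c_{opt}$. ∎

**Algorithm 1** *Paired shortest path tree:*

- Compute an SPT $T_0$ and a pairing of price $P$.
- Call the single nodes and the first members of pairs *anchors*. Let $B$ be the union of the paths in $T_0$ from the anchors to $S$.
- Each source outside $B$ is the second member $v$ of a pair $(u,v)$. Attach it to $u$, and return the resulting tree $T$.

**Theorem 2:** For $R>r>0$ and volumes in $[1,\omega]$, Algorithm 1 is a polynomial time $\alpha_\omega$-approximation of (1). With equal volumes, its ratio is at most $(R+r)/(2r)$.

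*Proof:* The graph $B$ is a tree containing $S$ and all anchors, and every other node is attached to an anchor. So $T$ is a spanning tree, and $d_T(v)=d(v)$ for every $v$ in $B$. In particular, a single node costs at most its price. For a pair $(u,v)$ there are two cases.

If $v$ is not in $B$, then $u$ is a relay and $v$ is a leaf at distance $d(u)+w_{uv}$. The pair costs $rb_1+Rb_2$.

If $v$ is in $B$, then it is a proper ancestor of an anchor, because it is not an anchor itself. Thus $v$ is a relay, at distance $d(v)\le d(u)+w_{uv}$. The pair costs at most $Rb_1+rb_2$.

In both cases the pair costs at most its price (2). Hence $c_T\le P$, and Lemma 1 completes the proof. ∎

## V. CONCLUSIONS

We have determined the approximability of two-rate correlated data gathering on general graphs, assuming $\mathrm P\ne\mathrm{NP}$. For fixed positive rates and equal volumes, a polynomial time algorithm can remove half of the excess $R/r-1$ in the guarantee of the SPT, and no more. This fraction falls to $1/(\omega+1)$ when the volumes may differ by a factor $\omega$, and for broadcast the guarantee of the SPT is already optimal.

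Two questions are not addressed here. One is the threshold for complete graphs with metric or geometric weights. The other is the communication needed to reach our ratio in a distributed way, since Algorithm 1 is centralized.

## APPENDIX A
## PROOF OF THEOREM 1

Throughout, $q\ge12$ is a fixed integer, to be chosen large at the end, and $\delta=1/q^2$. We start from a gap for hypergraph vertex cover, transfer it to a network made almost entirely of paths, and then turn these paths into chains of triangles.

### A. The Starting Problem

*Definition 2: Label cover with soundness $\gamma$.*

- *Instance*: A bipartite graph with sides $U$ and $W$, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_{uv}:\Sigma\to\Sigma'$ for each edge $uv$ with $u\in U$ and $v\in W$. A labeling $\sigma$ assigns elements of $\Sigma$ to $U$ and elements of $\Sigma'$ to $W$. It satisfies $uv$ if $\pi_{uv}(\sigma(u))=\sigma(v)$.
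- *Question*: Does some labeling satisfy every edge, or does every labeling satisfy at most a fraction $\gamma$ of the edges?

We use the following consequence of the PCP theorem [1] and parallel repetition [16], applied to the regular instances of [9]. For every $\gamma>0$, distinguishing the two cases is NP-hard on instances in which all vertices on the same side have the same positive degree, and in which the degrees and alphabet sizes depend only on $\gamma$.

For a hypergraph $H$, let $\tau(H)$ be the least size of a *cover*, that is, a set of vertices meeting every hyperedge. The gap in the next lemma is known [7]. We need bounded degrees but can afford large hyperedges, so we include a short version of the standard long code argument.

**Lemma 2:** There is a constant $k=k(q)$ for which the following is NP-hard. Given a hypergraph $H$ on $n$ vertices, whose hyperedges are nonempty and of size at most $k$ and whose degrees are at most $k$, distinguish $\tau(H)\le n/q$ from $\tau(H)\ge(1-1/q)n$.

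*Proof:* Put $\zeta=q\ln(2q)$, and take a label cover instance as above with $\gamma<1/(2q\zeta^2)$. Let $\Omega=\{0,\dots,q-1\}^\Sigma$. The vertex set of $H$ is $U\times\Omega$. For $A\subseteq\Omega$, define

$$Z(A)=\{a\in\Sigma:\ x_a\ne0\text{ for all }x\in A\}.$$

Take any $v\in W$, any two neighbors $u,u'$ of $v$ (possibly equal), and any nonempty $A,A'\subseteq\Omega$. If $\pi_{uv}(Z(A))$ and $\pi_{u'v}(Z(A'))$ are disjoint, include the hyperedge $(\{u\}\times A)\cup(\{u'\}\times A')$. The hyperedge sizes and the degrees are bounded in terms of $q$ alone.

Suppose $\sigma$ satisfies every edge. The set $\{(u,x):x_{\sigma(u)}=0\}$ has size $n/q$. If it missed the hyperedge above, we would have $\sigma(u)\in Z(A)$ and $\sigma(u')\in Z(A')$. Both projections would then contain $\sigma(v)$, a contradiction. So $\tau(H)\le n/q$.

Conversely, suppose $\tau(H)<(1-1/q)n$. Then some set $I$ of more than $n/q$ vertices contains no hyperedge. Put $A_u=\{x:(u,x)\in I\}$ and $Z_u=Z(A_u)$. Call $u$ *good* if $|A_u|\ge|\Omega|/(2q)$. At least a fraction $1/(2q)$ of $U$ is good. For good $u$,

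$$\frac1{2q}\le\frac{|A_u|}{|\Omega|}\le\Bigl(1-\frac1q\Bigr)^{|Z_u|},$$

so $|Z_u|\le\zeta$. If $u$ and $u'$ are good neighbors of $v$, then $\pi_{uv}(Z_u)$ meets $\pi_{u'v}(Z_{u'})$, since $I$ contains no hyperedge. Taking $u'=u$ shows that $Z_u$ is nonempty.

Label each good $u$ by a uniform element of $Z_u$. For each $v$ with a good neighbor, fix one such neighbor $u'$ and label $v$ by a uniform element of $\pi_{u'v}(Z_{u'})$. Make these choices independently, and label the remaining vertices arbitrarily. Each edge at a good vertex is satisfied with probability at least $\zeta^{-2}$. Since the vertices of $U$ have equal degrees, some labeling satisfies a fraction at least $1/(2q\zeta^2)>\gamma$ of the edges. ∎

### B. A Network of Lines

**Lemma 3:** From a hypergraph $H$ as in Lemma 2, one can construct in polynomial time a connected weighted graph $Q$, with a root $s$ and $N\ge q$ other nodes, together with a family of node-disjoint paths avoiding $s$, called *lines*. The links of the lines are called *base links*, and their set is $F$. The following properties hold.

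(a) Each line has at least $q$ links, all of weight zero, and $(1-3/q)N\le|F|\le N$. Each line has a *hub*, which lies on no line and is joined to every node of that line by a link of weight at most $\delta$. All weights lie in $[0,1]$ and are integer multiples of a number $\ell_1$, where $1/\ell_1\ge q$ is an integer depending only on $q$.

(b) If $\tau(H)\le n/q$, then $Q$ has a spanning tree $T_1$ in which the distances to $s$ sum to at most $3N/q^2$. Moreover, there is a set of *idle* lines, containing at least $(1-1/q)|F|$ base links in total, such that every node of an idle line is a leaf of $T_1$ attached to the hub of that line.

(c) For $F'\subseteq F$, let $D_{F'}(v)$ be the distance from $v$ to $s$ after the links of $F\setminus F'$ have been given weight $\delta$. If $\tau(H)\ge(1-1/q)n$, then every $F'\subseteq F$ satisfies

$$|F'|+\frac1q\sum_{v\in Q}D_{F'}(v)\ge\Bigl(1-\frac5q\Bigr)N.\tag{3}$$

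*Proof:* We describe a gadget, compose it with itself, and then check the three properties.

*Parameters.* A hyperedge meets at most $k(k-1)$ others. Greedy coloring therefore partitions the hyperedges into $k^2$ possibly empty families, each consisting of disjoint hyperedges. Let $t=\lceil\log_2(kq)\rceil$ and $h=tk^2$. Repeating the list of families $t$ times gives a sequence $\mathcal M_1,\dots,\mathcal M_h$ in which every hyperedge occurs exactly $t$ times. Put

$$K=2^hq^3,\qquad a_c=K^{h+1-c},\qquad \ell_c=\delta/a_c\qquad(1\le c\le h+1).$$

These numbers depend only on $q$. They satisfy $\ell_1<\dots<\ell_{h+1}=\delta$ and

$$a_c\ell_c=\delta,\qquad a_c\ell_{c+1}=q2^h\qquad(1\le c\le h).\tag{4}$$

*The gadget.* For an integer $m\ge q$, let $L=2^hm$. The gadget of scale $m$ has one hub and the following other nodes.

- For each vertex $i$ of $H$ there is a line $x_{i,0},\dots,x_{i,L}$, with base links of weight zero. Each $x_{i,p}$ is joined to the hub by an *access link*, of weight zero if $p=0$ and of weight $\delta$ otherwise.
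- For each $c\in\{1,\dots,h\}$, each $e\in\mathcal M_c$, and each odd multiple $p$ of $L/2^c$ in $(0,L)$, there is a *port* $z_{e,p}$ of class $c$. It is joined to $x_{i,p}$, for every $i\in e$, by a link of weight $\ell_c$.

The position $p$ determines the class, and the hyperedges of $\mathcal M_c$ are disjoint. Hence each node of a line is adjacent to at most one port. There are at most $n\sum_{c=1}^h2^{c-1}<nL/m$ ports. The gadget has $nL$ base links, and the number of its nodes other than the hub is at most

$$nL+n+nL/m\le(1+2/q)\,nL.\tag{5}$$

*Composition.* We define rooted graphs $Q_j$, where $Q_j$ has $N_j$ nodes besides its root. The graph $Q_0$ consists of a root joined to $N_0=q$ *padding* nodes by links of weight zero.

To build $Q_{j+1}$, take the gadget of scale $m=N_j$ and make its hub the root. At each port of class $c$, attach $a_c$ new copies of $Q_j$ by identifying their roots with that port. Finally, let $J=qK^h$, $Q=Q_J$, and $N=N_J$.

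In $Q_{j+1}$, the attached copies contain $Y$ nodes besides their roots, where $Y\le(nL/m)K^hm=K^hnL$. Thus $N_{j+1}\le(K^h+2)2^hnN_j$. Since $J$ is a constant, $Q$ has $O(n^J)$ nodes and can be built in polynomial time.

*Property (a).* Only the bounds on $|F|$ need an argument, and $|F|\le N$ is immediate. We have $N_{j+1}\ge Y+nL\ge(1+K^{-h})Y$. So each step of the composition divides the proportion of padding nodes among the nonroot nodes by at least $1+K^{-h}$. As $(1+K^{-h})^J\ge1+q$, the graph $Q$ has at most $N/q$ padding nodes.

Every other nonroot node is a line node or a port of exactly one gadget. Summing (5) over the gadgets gives $(1+2/q)|F|\ge(1-1/q)N$, and hence $|F|\ge(1-3/q)N$.

*Property (b).* Let $C$ be a cover with $|C|\le n/q$. In every gadget, choose links as follows.

- For $i\in C$, take the access link of $x_{i,0}$ and all base links of line $i$.
- For $i\notin C$, declare line $i$ idle and take all its access links.
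- For each port $z_{e,p}$, take its link to $x_{i,p}$ for one vertex $i\in e\cap C$.

With the links of the padding nodes, these form a spanning tree $T_1$ whose idle lines are as required.

The sum of the distances to $s$ equals the sum, over the tree links, of the weight of the link times the number of nodes whose path uses it. Consider a gadget of scale $m$. It contributes at most $nL$ tree links that are access links of weight $\delta$, and each is used by one node. The link chosen for a port of class $c$ is used by $1+a_cm$ nodes, so it contributes at most $2\delta m$ by (4). All other chosen links have weight zero. The gadget therefore contributes at most $3\delta nL$, and the total is at most $3\delta|F|\le3N/q^2$.

*Property (c).* Fix $F'$, and use the modified weights for the rest of this proof. For a port $z$, let $g(z)$ be its distance to the hub within the gadget of which it is a port. Call a port of class $c$ *slow* if $g(z)\ge\ell_{c+1}$.

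A copy attached at a port meets the rest of the graph only at that port. Hence $D_{F'}(v)$ is at least the sum of $g(z)$ over the ports $z$ such that $v$ is a nonroot node of a copy attached at $z$. A port of class $c$ in a gadget of scale $m$ has $a_cm$ such nodes. If the port is slow, it contributes at least $a_cm\ell_{c+1}=qL$ to $\sum_vD_{F'}(v)$, by (4).

Consider one gadget. Let $f$ be the number of its base links in $F'$, and let $\theta$ be the number of its slow ports. We will show that

$$f+L\theta\ge(1-2/q)\,nL.\tag{6}$$

Summing (6) over the gadgets shows that the left side of (3) is at least $(1-2/q)|F|\ge(1-5/q)N$, as required.

Let $z_{e,p}$ be a port of class $c$ that is not slow, and take a shortest simple path from it to the hub. Every link of this path has weight less than $\ell_{c+1}\le\delta$. So the path uses no base link outside $F'$, no access link at a positive position, and no link of a port of class greater than $c$.

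The first step of the path leads to some $x_{i,p}$ with $i\in e$, and this node is adjacent to no other port. Ports of class at most $c$ occur only at multiples of $L/2^c$. The path therefore cannot leave line $i$ before reaching position $p-L/2^c$ or $p+L/2^c$. We conclude:

($*$) If a port $z_{e,p}$ of class $c$ is not slow, then for some $i\in e$, all base links of line $i$ in one of the two halves of $[p-L/2^c,\ p+L/2^c]$ belong to $F'$.

For $b\in\{1,\dots,L\}$, let

$$C_b=\{i:\ x_{i,b-1}x_{i,b}\in F'\}.$$

Choose the unit interval $[b-1,b]$ uniformly at random in the following way. Starting from $[0,L]$, pass $h$ times to a random half of the current interval, and then pick a random unit interval of what remains. Just before the $c$th halving, the current interval is $[p-L/2^c,\ p+L/2^c]$ for an odd multiple $p$ of $L/2^c$.

Let $e$ be a hyperedge with no slow port in this gadget. By ($*$), at each of the $t$ steps $c$ with $e\in\mathcal M_c$, and whatever the earlier choices were, at least one of the two halves guarantees that $C_b$ meets $e$. So $C_b$ misses $e$ with probability at most $2^{-t}\le1/(kq)$.

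There are at most $kn$ hyperedges, and at most $\theta$ of them have a slow port. Thus $C_b$ misses at most $\theta+n/q$ hyperedges in expectation. Adding one vertex from each missed hyperedge turns $C_b$ into a cover. Since the expectation of $|C_b|$ is $f/L$,

$$\frac fL+\theta+\frac nq\ \ge\ \tau(H)\ \ge\ \Bigl(1-\frac1q\Bigr)n.$$

This is (6). ∎

### C. The Gathering Instance

Assume from now on that $q\ge\omega(R-r)/r$. Starting from $Q$, join a new sink $S$ to $s$ by a link of weight 1. For each base link, add an *apex* node joined to both ends of that link with weight $\delta$. Apex nodes have volume $\omega$, and the nodes of $Q$ have volume 1. The total volume is $1+N+\omega|F|$. Every path from a source to $S$ ends with the link $sS$, so it has weight at least 1.

*Case 1: $\tau(H)\ge(1-1/q)n$.* Let $T$ be any spanning tree, and let $F'$ be the set of base links in $T$. The apex of a link in $F'$ is a leaf, since otherwise $T$ would contain a triangle.

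For $v\in Q$, consider the path from $v$ to $s$ in $T$. Each passage through an apex has weight $2\delta$, and it can be replaced by the corresponding base link, whose modified weight is at most $\delta$. The other links of the path keep their weights under the modification. Hence $d_T(v)\ge1+D_{F'}(v)$.

Using (1), and then (3) together with $r\ge\omega(R-r)/q$, we obtain

$$\begin{aligned}
c_T&\ge r(N+\omega|F|)+r\sum_{v\in Q}D_{F'}(v)+\omega(R-r)|F'|\\
&\ge\Bigl(1-\frac5q\Bigr)\bigl((1+\omega)r+\omega(R-r)\bigr)N\\
&=\Bigl(1-\frac5q\Bigr)(\omega R+r)N.
\end{aligned}\tag{7}$$

*Case 2: $\tau(H)\le n/q$.* Start from $T_1$ and the link $sS$. On a line $x_0,\dots,x_L$, write $y_p$ for the apex of $x_{p-1}x_p$.

If the line is not idle, attach each $y_p$ to $x_p$. If it is idle, take the zigzag $x_0,y_1,x_1,\dots,y_L,x_L$ and delete the link $y_px_p$ whenever $q$ divides $p$. This leaves $\lfloor L/q\rfloor+1\le2L/q$ pieces, each with at most $2q$ nodes. Add these pieces, and keep only the access link of the first node of each piece. The nodes of idle lines were leaves of $T_1$, so no other path changes, and the result is a spanning tree $T$.

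Within a piece, every node is at distance at most $2q\delta=2/q$ from the hub. Writing $d_1$ for the distance to $s$ in $T_1$, we get

$$d_T(v)-1\le d_1(v)+2/q\quad(v\in Q),\qquad d_T(y_p)-1\le d_1(x_p)+2/q.$$

Distinct apexes $y_p$ correspond to distinct nodes $x_p$, and $d_T(s)=1$. Therefore

$$\sum_{v\in V}\bigl(d_T(v)-1\bigr)\le2\Bigl(\frac{3N}{q^2}+\frac{2N}q\Bigr)\le\frac{5N}q.$$

The idle lines contain at least $(1-1/q)|F|\ge(1-4/q)N$ nodes. Each leaf of $T$ is of one of three kinds:

- the last node of a piece (at most $2N/q$ nodes);
- a nonroot node of $Q$ outside the idle lines (at most $4N/q$ nodes);
- an apex of a line that is not idle (at most $N/q$ nodes).

A source $v$ costs at most $r\mu_v+\omega R\,(d_T(v)-1)$ if it is a relay, and at most $\omega R$ more than this if it is a leaf. Since $1\le N/q$, summing gives

$$c_T\le r\bigl(1+(1+\omega)N\bigr)+\omega R\,\frac{5N+7N}{q}\le\Bigl((1+\omega)r+\frac{13\,\omega R}{q}\Bigr)N.\tag{8}$$

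*Positive integer weights.* Let $n'$ be the total number of nodes, and add $\ell_1/n'$ to every link weight. Each tree path becomes heavier by at most $\ell_1\le1/q$. Since every $d_T(v)$ was at least 1, the cost of each tree is multiplied by a factor between 1 and $1+1/q$. Let $M$ be $1+1/q$ times the right side of (8). Multiplying $M$ and all weights by $n'/\ell_1$ makes the weights positive integers of size $O(n')$ and changes no ratio.

In Case 2 we have $c_{opt}\le M$. In Case 1, by (7),

$$\frac{c_{opt}}{M}\ge\frac{(1-5/q)(\omega R+r)}{(1+1/q)\bigl((1+\omega)r+13\,\omega R/q\bigr)}.$$

The right side tends to $\alpha_\omega$ as $q\to\infty$. Fix $q$ so large that it exceeds $\alpha$. Theorem 1 now follows from Lemma 2. ∎

## APPENDIX B
## HARDNESS OF CORRELATED DATA BROADCAST

Let $r>R>0$, and take an integer $q\ge\max\{12,\ 2(r-R)/R\}$. We use the graph $Q$ of Lemma 3, with a sink joined to $s$ by a link of weight 1 and with no apex nodes.

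Suppose first that $\tau(H)\le n/q$, and let $T$ consist of $T_1$ and the link $sS$. The idle lines supply at least $(1-4/q)N$ leaves, so there are at most $4N/q+1\le5N/q$ relays. By Lemma 3(b),

$$c_T\le RN+\frac{5rN}q+\frac{3rN}{q^2}\le\Bigl(R+\frac{6r}q\Bigr)N.\tag{9}$$

Suppose next that $\tau(H)\ge(1-1/q)n$. Let $T$ be any spanning tree, and let $F'$ be its set of base links. Then $d_T(v)\ge1+D_{F'}(v)$ for all $v\in Q$.

An interior node of a line is a relay if both its base links are in $T$. A line with $L$ links, of which $L'$ are absent from $T$, has at least $L-1-2L'$ such nodes. There are at most $N/q$ lines, so the number of relays is at least

$$|F|-N/q-2(|F|-|F'|)\ge2|F'|-(1+1/q)N.$$

Every source $v$ costs at least $R\,d_T(v)$, and a relay costs at least $r-R$ more than this. Using (3) and $R\ge2(r-R)/q$, we obtain

$$\begin{aligned}
c_T&\ge RN+R\sum_{v\in Q}D_{F'}(v)+(r-R)\bigl(2|F'|-(1+1/q)N\bigr)\\
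&\ge RN+(r-R)(1-11/q)N\\
&\ge(1-11/q)\,rN.
\end{aligned}\tag{10}$$

The ratio of the bounds (10) and (9) tends to $r/R$ as $q\to\infty$. Passing to positive integer weights as in Appendix A loses a factor of at most $1+1/q$. Taking $q$ large enough proves Proposition 1. ∎

## REFERENCES

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, no. 3, pp. 501–555, 1998.

[2] M. P. L. Benedito, L. L. C. Pedrosa, and H. K. K. Rosado, "On the inapproximability of the cable-trench problem," *Procedia Comput. Sci.*, vol. 195, pp. 39–48, 2021.

[3] Z.-Z. Chen, G. Lin, L. Wang, Y. Chen, and D. Wang, "Approximation algorithms for the maximum weight internal spanning tree problem," arXiv:1608.03299, 2016.

[4] J. Chuzhoy, A. Gupta, J. Naor, and A. Sinha, "On the approximability of some network design problems," *ACM Trans. Algorithms*, vol. 4, no. 2, art. 23, 2008.

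[5] R. Cristescu, B. Beferull-Lozano, and M. Vetterli, "Networked Slepian–Wolf: Theory, algorithms, and scaling laws," *IEEE Trans. Inf. Theory*, vol. 51, no. 12, pp. 4057–4073, 2005.

[6] R. Cristescu, B. Beferull-Lozano, M. Vetterli, and R. Wattenhofer, "Network correlated data gathering with explicit communication: NP-completeness and algorithms," *IEEE/ACM Trans. Netw.*, vol. 14, no. 1, pp. 41–54, 2006.

[7] I. Dinur, V. Guruswami, S. Khot, and O. Regev, "A new multilayered PCP and the hardness of hypergraph vertex cover," *SIAM J. Comput.*, vol. 34, no. 5, pp. 1129–1146, 2005.

[8] J. Edmonds, "Maximum matching and a polyhedron with 0,1-vertices," *J. Res. Nat. Bur. Standards*, vol. 69B, pp. 125–130, 1965.

[9] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, no. 4, pp. 634–652, 1998.

[10] J. Foos, S. Held, and Y. K. D. Spitzley, "Tighter approximation for the uniform cost-distance Steiner tree problem," arXiv:2305.03381, 2023.

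[11] E. Halperin and R. Krauthgamer, "Polylogarithmic inapproximability," in *Proc. ACM Symp. Theory of Computing*, 2003, pp. 585–594.

[12] J. Li, A. Deshpande, and S. Khuller, "On computing compression trees for data collection in sensor networks," arXiv:0907.5442, 2009.

[13] X. Li and D. Zhu, "A 4/3-approximation algorithm for finding a spanning tree to maximize its internal vertices," arXiv:1409.3700, 2014.

[14] J. Liu, M. Adler, D. Towsley, and C. Zhang, "On optimal communication cost for gathering correlated data through wireless sensor networks," in *Proc. ACM MobiCom*, 2006, pp. 310–321.

[15] E. Perner, "Pairwise reconnection for uniform cost-distance Steiner trees," arXiv:2611.09374, 2026.

[16] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, no. 3, pp. 763–803, 1998.

[17] Z. Zhang and A. Zhang, "Improved approximation algorithms for two spanning tree problems," arXiv:2612.16418, 2026.
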